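\documentclass{siamltex}

\title{A short proof of a forward error bound for mixed precision iterative refinement with the semi-normal equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage[section]{algorithm}
\usepackage{algpseudocode}

\newcommand{\Rhat}{\widehat{R}}
\newcommand{\Qtld}{\widetilde{Q}}
\newcommand{\xhat}{\widehat{x}}
\newcommand{\rhat}{\widehat{r}}
\newcommand{\ghat}{\widehat{g}}
\newcommand{\tg}{\tilde{\gamma}}
\newcommand{\nrm}[1]{\Vert #1 \Vert_2}
\newcommand{\fro}[1]{\Vert #1 \Vert_F}

\newtheorem{observation}[theorem]{Observation}

\begin{document}

\maketitle

\begin{abstract}
Carson and Dau\v{z}ickait\.{e} bounded the forward error of two-precision iterative refinement for full rank least-squares problems when the corrections come from the semi-normal equations with a Householder $R$-factor. We give a short proof of their theorem in the standard model of floating point arithmetic, under their standing assumption that $c(m,n)u\kappa(A)<1$ for a suitable constant $c(m,n)$. Here $A$ is the $m\times n$ coefficient matrix and $u$ is the unit roundoff of the working precision. The errors of the factorization and of the triangular solves are collected into two perturbations of $A$, after which the theorem follows by taking norms in one identity. No higher order terms are dropped, and the constants are explicit in terms of the backward error constant of Householder QR.
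\end{abstract}

\begin{keywords}
least-squares, semi-normal equations, iterative refinement, mixed precision, rounding error analysis
\end{keywords}

\begin{AMS}
65F20, 65G50
\end{AMS}

\section{Introduction}
A step of iterative refinement takes an approximate solution, evaluates its residual, and solves for a correction. For square linear systems, the rounding error analysis of this process goes back to Wilkinson \cite{wilkinson} and Moler \cite{moler}. We are concerned with the least-squares problem
\begin{equation}\label{eq:LS}
 \min_x \nrm{b-Ax},
\end{equation}
where $A\in\mathbb{R}^{m\times n}$ has rank $n$ and $b\in\mathbb{R}^m$. If $R$ is the triangular factor in a QR decomposition of $A$, a correction to an approximation $x$ can be found from the semi-normal equations $R^TR\,\delta x=A^T(b-Ax)$.

Carson and Dau\v{z}ickait\.{e} \cite{cd} study this form of least-squares iterative refinement (LSIR) with the right-hand side evaluated in precision $u_r$ and everything else in precision $u$. Assuming $c(m,n)u\kappa(A)<1$, their main theorem \cite[Theorem~3.1]{cd} bounds the new error by a multiple of $u\kappa(A)^2$ times the old error, plus terms proportional to $u$ and to $u_r\kappa(A)^2$. Its proof has three main parts: a perturbation analysis of the computed $R$-factor, a bound on an iteration matrix, and an estimate of the error in the triangular solves, which in turn needs an estimate of the computed correction.

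In this note we prove the same theorem, under the same form of assumption, with one observation in place of these three parts. The computed correction solves exactly a system with a matrix $R_1^TR_2$, and each of the square matrices $R_1$ and $R_2$ becomes a small perturbation of $A$ on multiplication by the \emph{same} matrix with orthonormal columns. This shows both that $R_1^TR_2$ is close to $A^TA$ and that its inverse has norm at most $4\nrm{A^\dagger}^2$. Nothing else about the solver is needed. The only results we quote are the textbook error bounds for Householder QR, substitution, and matrix-vector products, on which \cite{cd} also relies.

Section~\ref{sec:sne} contains the algorithm, the theorem and its proof, and a comparison with earlier arguments. We conclude in Section~\ref{sec:summary}.

\subsection{Notation}
The solution of \eqref{eq:LS} is $x^*$ and its residual is $r^*=b-Ax^*$. We write $A^\dagger$ for the pseudoinverse and $\kappa(A)=\nrm{A}\nrm{A^\dagger}$. Computed quantities carry hats, and absolute values and inequalities between matrices are entrywise. We exclude overflow and underflow, so that rounding a real number $t$ to the working precision satisfies \cite[Section~2.2]{higham}
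\begin{equation}\label{eq:model}
 |fl(t)-t|\le u\min\{|t|,|fl(t)|\},
\end{equation}
and likewise for $u_r$. The data $A$, $b$, and $x_0=\xhat_0$ are stored in precision $u$, and numbers in precision $u$ are representable in precision $u_r$. As usual,
\begin{equation*}
 \gamma_k=\frac{ku}{1-ku},\qquad \gamma_k^{(r)}=\frac{ku_r}{1-ku_r},\qquad \tg_k=\gamma_{ck},
\end{equation*}
where $c$ is a small positive integer, independent of the problem, for which \eqref{eq:qr} below holds. Recall that $\gamma_j+\gamma_k+\gamma_j\gamma_k\le\gamma_{j+k}$ when $(j+k)u<1$ \cite[Lemma~3.3]{higham}.

\section{Refinement with the semi-normal equations}\label{sec:sne}
The method appears in the paper of Golub and Wilkinson \cite{gw}, who credit it to Kahan. Bj\"{o}rck \cite{bjorck87} analyzes a single correction in uniform precision, and Epperly \cite{epperly} carries that analysis over to repeated corrections with the $R$-factor of a randomly sketched matrix. Algorithm~\ref{alg:sne} is the two-precision version of \cite[Algorithm~3.1]{cd}. It is stated there for $u_r\le u^2$; we use only $u_r\le u$. As in \cite{cd}, the residual $r_i$ is kept in precision $u_r$ when it is multiplied by $A^T$.

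\begin{algorithm}
\caption{LSIR with the semi-normal equations in two precisions}\label{alg:sne}
\textbf{Input:} $A$, $b$, $x_0$, the Householder $R$-factor $R$ of $A$ computed in precision $u$, and a precision $u_r\le u$\\
\textbf{Output:} approximations $x_1,x_2,\dots$ to $x^*$
\begin{algorithmic}[1]
\For{$i=0,1,2,\dots$}
\State Compute $r_i=b-Ax_i$ and $g_i=A^Tr_i$ \Comment{$u_r$}
\State Round $g_i$ and solve $R^TR\,\delta x_i=g_i$ by two substitutions \Comment{$u$}
\State Set $x_{i+1}=x_i+\delta x_i$ \Comment{$u$}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Standard rounding error bounds}\label{sec:standard}
We take three facts from \cite{higham}. First, if $\Rhat\in\mathbb{R}^{n\times n}$ is the computed Householder $R$-factor, there is a matrix $\Qtld\in\mathbb{R}^{m\times n}$ with $\Qtld^T\Qtld=I$ such that \cite[Theorem~19.4]{higham}
\begin{equation}\label{eq:qr}
 \Qtld\Rhat=A+E,\qquad \fro{E}\le\tg_{mn}\fro{A}.
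\end{equation}
Second, substitution applied to a nonsingular $n\times n$ triangular system $Ty=z$ returns $\widehat{y}$ with \cite[Theorem~8.5]{higham}
\begin{equation}\label{eq:subst}
 (T+\Delta T)\widehat{y}=z,\qquad |\Delta T|\le\gamma_n|T|.
\end{equation}
Third, the vectors $\rhat=fl(b-Ax)$ and $\ghat=fl(A^T\rhat)$ computed in precision $u_r$ satisfy \cite[Sections~3.5 and~12.1]{higham}
\begin{equation}\label{eq:matvec}
 |\rhat-(b-Ax)|\le\gamma_{n+1}^{(r)}\left(|A||x|+|b|\right),\qquad
 |\ghat-A^T\rhat|\le\gamma_m^{(r)}|A|^T|\rhat|.
\end{equation}

The assumption $c(m,n)u\kappa(A)<1$ of \cite[Section~3.1]{cd} is used in the explicit form
\begin{equation}\label{eq:assumption}
 2c_0u\kappa(A)<1,\qquad\text{where } c_0=2n^{1/2}p \text{ and } p=cmn+n+1.
\end{equation}
It gives $pu<1/4$, so for every $k\le p$ we have $\gamma_k^{(r)}\le 2ku_r$ and
\begin{equation}\label{eq:gammas}
 n^{1/2}\gamma_k^{(r)}\le n^{1/2}\gamma_k\le c_0u<1/2 .
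\end{equation}
Since $\fro{A}\le n^{1/2}\nrm{A}$, it also gives $\nrm{E}\le c_0u\nrm{A}<\sigma_{\min}(A)$. Hence $\Rhat$ is nonsingular and the algorithm is well defined.

\subsection{The forward error}
We state the theorem, recall its consequence for convergence, and then give the proof.

\begin{theorem}[Carson and Dau\v{z}ickait\.{e}]\label{th:main}
Let $A$ have full column rank, let $x^*\ne0$, and assume that $u_r\le u$ and that \eqref{eq:assumption} holds. For any $x_0$ and every $i\ge1$, the iterates computed by Algorithm~\ref{alg:sne} satisfy
\begin{align}
 \frac{\nrm{x^*-\xhat_i}}{\nrm{x^*}}\le{}& c_1u\kappa(A)^2\,\frac{\nrm{x^*-\xhat_{i-1}}}{\nrm{x^*}}\nonumber\\
 &+u\frac{\nrm{\xhat_i}}{\nrm{x^*}}
 +c_2u_r\kappa(A)^2\,\frac{\nrm{A}\nrm{\xhat_{i-1}}+\nrm{b}}{\nrm{A}\nrm{x^*}},\label{eq:main}
\end{align}
where $c_1=10c_0$ and $c_2=32mn^{1/2}$ depend only on $m$ and $n$.
\end{theorem}

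\begin{observation}
The convergence condition and limiting accuracy of \cite[Observation~3.2]{cd} can be read off as follows. Write $\varepsilon_i$ for the left-hand side of \eqref{eq:main}, and set
\begin{equation*}
 \rho=\frac{\nrm{r^*}}{\nrm{A}\nrm{x^*}},\qquad \theta=u+(c_1u+c_2u_r)\kappa(A)^2 .
\end{equation*}
Inserting $\nrm{\xhat_j}\le(1+\varepsilon_j)\nrm{x^*}$ and $\nrm{b}\le(1+\rho)\nrm{A}\nrm{x^*}$ in \eqref{eq:main} yields
\begin{equation*}
 (1-u)\varepsilon_i\le(\theta-u)\varepsilon_{i-1}+u+c_2u_r\kappa(A)^2(2+\rho).
\end{equation*}
If $\theta<1$, then
\begin{equation*}
 \limsup_{i\to\infty}\varepsilon_i\le\frac{u+c_2u_r\kappa(A)^2(2+\rho)}{1-\theta},
\end{equation*}
which is $\mathcal{O}(u)$ when $\theta\le1/2$, $u_r\le u^2$, and $\rho=\mathcal{O}(1)$.
\end{observation}

We now prove Theorem~\ref{th:main}.

\begin{proof}
Let $\rhat$, $\ghat$, and $\delta\xhat$ be the vectors computed from $\xhat_{i-1}$, and put
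\begin{equation*}
 e=x^*-\xhat_{i-1},\qquad s=\nrm{A}\nrm{\xhat_{i-1}}+\nrm{b}.
\end{equation*}

\emph{The right-hand side.} The normal equations give $A^T(b-A\xhat_{i-1})=A^TAe$. By \eqref{eq:matvec}, the error in $\rhat$ has norm at most $n^{1/2}\gamma_{n+1}^{(r)}s\le s$, so $\nrm{\rhat}\le2s$. The second bound in \eqref{eq:matvec} and $n+1\le2m$ then give $\ghat=A^TAe+h$ with
\begin{equation}\label{eq:h}
 \nrm{h}\le n^{1/2}\bigl(\gamma_{n+1}^{(r)}+2\gamma_m^{(r)}\bigr)\nrm{A}\,s\le 8mn^{1/2}u_r\nrm{A}\,s .
\end{equation}

\emph{The coefficient matrix.} By \eqref{eq:model}, rounding $\ghat$ to precision $u$ produces $D^{-1}\ghat$ for a diagonal matrix $D$ with $|D-I|\le uI$. By \eqref{eq:subst}, the two substitutions give $(\Rhat+\Delta_1)^T(\Rhat+\Delta_2)\delta\xhat=D^{-1}\ghat$ with $|\Delta_j|\le\gamma_n|\Rhat|$. Thus $R_1=(\Rhat+\Delta_1)D$ and $R_2=\Rhat+\Delta_2$ satisfy
\begin{equation}\label{eq:solve}
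 R_1^TR_2\,\delta\xhat=A^TAe+h,\qquad |R_j-\Rhat|\le\gamma_{n+1}|\Rhat|,\quad j=1,2.
\end{equation}
Multiply each $R_j$ by the matrix $\Qtld$ of \eqref{eq:qr}. Then $\Qtld R_j=A+E_j$ with $E_j=E+\Qtld(R_j-\Rhat)$. Using $\fro{\Rhat}=\fro{A+E}$ and \eqref{eq:gammas}, we find
\begin{equation*}
 \nrm{E_j}\le\bigl(\tg_{mn}+\gamma_{n+1}(1+\tg_{mn})\bigr)\fro{A}\le\gamma_p\fro{A}\le c_0u\nrm{A}.
\end{equation*}
Because $\Qtld^T\Qtld=I$ and $c_0u\kappa(A)<1/2$, it follows that
\begin{gather}
 R_1^TR_2=(A+E_1)^T(A+E_2)=A^TA+H,\qquad \nrm{H}\le\tfrac52c_0u\nrm{A}^2,\label{eq:H}\\
 \nrm{R_jv}\ge\nrm{Av}-c_0u\nrm{A}\nrm{v}\ge\tfrac12\nrm{Av}\quad\text{for all } v\in\mathbb{R}^n.\label{eq:lower}
\end{gather}
The matrices $R_j$ are square, so by \eqref{eq:lower} they are invertible with $\nrm{R_j^{-1}}\le2\nrm{A^\dagger}$.

\emph{The error.} Applying \eqref{eq:H} to $e$ and subtracting \eqref{eq:solve} gives the identity
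\begin{equation}\label{eq:identity}
 R_1^TR_2\,(e-\delta\xhat)=He-h .
\end{equation}
Therefore, by \eqref{eq:h} and \eqref{eq:H},
\begin{equation*}
 \nrm{e-\delta\xhat}\le4\nrm{A^\dagger}^2\,\nrm{He-h}
 \le c_1u\kappa(A)^2\nrm{e}+c_2u_r\kappa(A)^2\frac{s}{\nrm{A}} .
\end{equation*}
Here $e-\delta\xhat=x^*-(\xhat_{i-1}+\delta\xhat)$, and by \eqref{eq:model} the vector $\xhat_i$ differs from $\xhat_{i-1}+\delta\xhat$ by at most $u\nrm{\xhat_i}$ in norm. Adding this term and dividing by $\nrm{x^*}$ gives \eqref{eq:main}.
\end{proof}

\subsection{Comparison with earlier analyses}
The proof in \cite{cd}, which adapts that of Bj\"{o}rck \cite{bjorck87}, inverts $\Rhat^T\Rhat$ and treats the errors of the substitutions as a change in the right-hand side. That change depends on $\delta\xhat$, so it is necessary to return to the perturbed system and bound $\nrm{\Rhat\,\delta\xhat}$ \cite[eqs.~3.20--3.22]{cd}. The iteration matrix $I-(\Rhat^T\Rhat)^{-1}A^TA$ is bounded separately, through a similarity transformation and the loss of orthogonality of $A\Rhat^{-1}$ \cite[eqs.~3.16--3.17]{cd}. These steps rest on preliminary estimates of $\nrm{\Rhat}$, $\nrm{\Rhat^{-1}}$, $\kappa(\Rhat)$, and $\nrm{A\Rhat^{-1}}$ \cite[eqs.~3.3--3.7]{cd}, and along the way three inverses are replaced by first order approximations. We invert $R_1^TR_2$, the matrix of the system that was actually solved. The right-hand side of \eqref{eq:identity} then contains no term in $\delta\xhat$, and \eqref{eq:H} and \eqref{eq:lower} take the place of all these estimates.

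The individual devices are not new. Placing the errors of the solver in the coefficient matrix is the classical treatment of refinement for linear systems \cite{moler,wilkinson}, and Epperly \cite[Section~3.1]{epperly} interprets this type of iteration as refinement on the normal equations. The product of two perturbed triangular factors occurs in \cite[eq.~3.20]{cd}. The relation $\Rhat^T\Rhat=(A+E)^T(A+E)$ is used in \cite[Section~3.1]{cd} and by Garrison and Ipsen \cite[Section~5]{gi}, who also allow different perturbations in the two factors of a product. Their bounds concern a single solve, are relative to the computed solution, and assume exact arithmetic once the data are perturbed. The simplification here comes from applying that relation to $R_1$ and $R_2$ in place of $\Rhat$, and from bounding the inverse one factor at a time.

The latter point is what gives the theorem in its full range. Suppose that we regarded the method only as a backward stable solver for the normal equations, and kept just the bound on $\nrm{H}$ in \eqref{eq:H}. Once $\frac52c_0u\kappa(A)^2\ge1$, that bound admits $H=-\sigma_{\min}(A)^2I$, for which $A^TA+H$ is singular. Such an argument therefore needs $u\kappa(A)^2$ to be small, whereas \eqref{eq:lower} needs only $u\kappa(A)$ to be small.

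Working with $A\Rhat^{-1}$, as in \cite{bjorck87,epperly}, has the further purpose of controlling $\nrm{A(x^*-\xhat_i)}$. This is not needed for Theorem~\ref{th:main}, but it can also be done with \eqref{eq:identity}. Since $H=R_1^T\Qtld^TE_2+E_1^TA$, we have
\begin{equation*}
 R_2(e-\delta\xhat)=\Qtld^TE_2e+R_1^{-T}\bigl(E_1^TAe-h\bigr).
\end{equation*}
Under the assumptions of the theorem, we take norms, use \eqref{eq:h}, \eqref{eq:lower}, and $\nrm{e}\le\nrm{A^\dagger}\nrm{Ae}$, and add the error of the update to obtain
\begin{equation*}
 \nrm{A(x^*-\xhat_i)}\le6c_0u\kappa(A)\nrm{A(x^*-\xhat_{i-1})}+u\nrm{A}\nrm{\xhat_i}+c_2u_r\kappa(A)s .
\end{equation*}
This recovers the factor of order $u\kappa(A)$ per correction that is familiar from Bj\"{o}rck's work; see \cite{bjorck87} and \cite[Chapter~6]{bjorck96}.

\section{Summary}\label{sec:summary}
We gave a short proof of the forward error bound of Carson and Dau\v{z}ickait\.{e} for LSIR with the semi-normal equations. It holds for any starting vector and any $u_r\le u$, provided that $A$ has full column rank and satisfies \eqref{eq:assumption}. The argument consists of the following points.
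\begin{itemize}
 \item The computed correction solves $R_1^TR_2\,\delta\xhat=A^TAe+h$ exactly, where $e$ is the current error and $h$ contains only errors made in precision $u_r$.
 \item Both $\Qtld R_1$ and $\Qtld R_2$ lie within $c_0u\nrm{A}$ of $A$. This bounds $R_1^TR_2-A^TA$ and the two inverses $R_j^{-1}$.
 \item Taking norms in \eqref{eq:identity} and adding the rounding error of the update gives the theorem.
\end{itemize}

\end{document}
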